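# A Fifth-Root Law for Distributed Regularized Loss Minimization with General Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed dual methods train a regularized linear predictor on $m$ machines, each of which sends one $d$-dimensional vector per round. For an arbitrary convex regularizer, the Acc-DADM method of Zheng et al. (2016) needs $\tilde O(\sqrt\kappa)$ rounds, where $\kappa$ is the condition number. We determine how far this bound can be improved when the dimension is large. For examples $X_i\in\mathbb R^{d\times q}$ and messages of $\tilde O(d)$ bits, the optimal number of rounds is, up to logarithmic factors,
$$1+\min\{\sqrt\kappa,\ (q\kappa/m)^{1/5}\}.$$
For scalar prediction this is $1+(\kappa/m)^{1/5}$. The lower bound holds for all randomized protocols, whatever their messages and local computations. The matching protocol beats the cube-root rate that is optimal for matrix-vector methods. Ridge regularization needs only polylogarithmically many rounds in the same regime, so the fifth root is the price of allowing a general regularizer.

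## 1. Introduction

When training data are spread over many machines, the number of synchronizations often determines the training time. Zheng et al. (2016) studied this cost for the problem
$$\min_{w\in\mathbb R^d}\Big[P(w):=\sum_{i=1}^n\phi_i(X_i^\top w)+\lambda n\,g(w)+h(w)\Big].\tag{1}$$
Here $X_i\in\mathbb R^{d\times q}$ satisfies $\|X_i\|^2\le R$, each $\phi_i$ is convex and $(1/\gamma)$-smooth, $g$ is 1-strongly convex, and $h$ is convex. Write $\kappa=R/(\gamma\lambda)$. With full local batches, their method DADM takes $\tilde O(\kappa)$ rounds and Acc-DADM takes $\tilde O(\sqrt\kappa)$ rounds.

A distinctive feature of that framework is the second regularizer $h$. It may be any convex function, it is handled in the global step, and it does not appear in the bounds. This raises two questions. What is the smallest number of rounds that works for every $h$? And is a general $h$ still free once the protocol is optimal? We answer both when $d$ exceeds a fixed polynomial in the other parameters, with no condition on $n$. Our contributions are the following.

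**A lower bound for all protocols** We construct a regularizer $h$, known to every machine, for which reducing the error by a constant factor takes $\tilde\Omega(\min\{\sqrt\kappa,(q\kappa/m)^{1/5}\})$ rounds. The main new tool is a code whose inner products are bounded on one side only. It lets us embed pointer chasing in (1) without losing a polynomial factor.

**A matching protocol** Each machine uploads a very noisy copy of its data. The coordinator then runs an anchored proximal point method on a *random* primal variable, whose own noise absorbs the noise of the copy. This takes $\tilde O(1+(q\kappa/m)^{1/5})$ rounds for all $g$ and $h$ and every balanced partition.

**Consequences for Acc-DADM** Its round count is optimal up to logarithms when $q\ge m\kappa^{3/2}$, and can be improved below that threshold.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 builds the hard instances, and Sections 5 and 6 develop the protocol. The main theorems are in Section 7. All proofs are collected in Section 8, and Section 9 concludes.

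## 2. Related Work

DADM extends DisDCA (Yang, 2013) and CoCoA$^+$ (Ma et al., 2017). Arjevani and Shamir (2015) proved a $\sqrt\kappa$ lower bound on rounds for general smooth local objectives. It assumes that iterates stay in certain linear spans, and their unrestricted bound covers a single round. Lee et al. (2015) also restrict the algorithm. Unrestricted lower bounds are known for total or one-way communication (Dagan et al., 2019; Vempala et al., 2020; Kacham and Woodruff, 2022; Ghadiri et al., 2024). To our knowledge, none of them forces polynomially many rounds in $\kappa$ when $d$ is arbitrarily large.

The closest upper bounds concern matrix-vector products. Karmarkar et al. (2025) solve Euclidean composite games with matrix $A$ to constant accuracy using $O(\|A\|_F^{2/3})$ products, which is nearly optimal in that model (Liu et al., 2023). For (1) this rate corresponds to $(q\kappa)^{1/3}$. Statistical preconditioning (Hendrikx et al., 2020) saves rounds when the local datasets are similar. Random projection (Zhang et al., 2013) is very effective for the quadratic regularizer. We assume neither similarity nor a special regularizer.

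Several of our tools are borrowed. Pointer chasing is the classical source of round lower bounds (Nisan and Wigderson, 1993). Our proof of Proposition 1 is a simplified form of the density-restoring argument in lifting theorems (Göös et al., 2017; Chattopadhyay et al., 2019).

On the algorithmic side, Bubeck et al. (2019) and Carmon et al. (2023) use the fact that a Gaussian convolution can be modelled throughout a small ball. Minimization by repeated ball steps is studied by Carmon et al. (2020) and Gruntkowska et al. (2025). We also use anchoring (Halpern, 1967), noisy proximal steps as in proximal Langevin sampling (Pereyra, 2016), channel simulation by rejection sampling (Harsha et al., 2010), and variance reduction (Johnson and Zhang, 2013). The fifth root comes from two new estimates, Propositions 2 and 3.

## 3. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. We assume $\kappa\ge1$. Each of the $m$ machines stores $n/m$ of the matrices $X_i$, assigned arbitrarily. The functions $\phi_i,g,h$ and all parameters are public. (Private labels of $\tilde O(1)$ bits would change nothing, since the labels our protocol needs fit in $\tilde O(1)$ messages.)

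In one **round**, every machine sends at most $bd$ bits to a coordinator, where $b\ge1$ is an integer. The coordinator may then send any reply. A **protocol** may use shared randomness and unlimited local computation, and the coordinator produces the output. A method that sends one vector per round at logarithmic precision has $b=\tilde O(1)$.

The protocol is given a bound $\epsilon_0$ on the **initial duality gap**:
$$P(0)-\sum_i\inf\phi_i-\min(\lambda ng+h)\le\epsilon_0 .$$
It has **accuracy** $\epsilon$ if, on every dataset, its output satisfies $P(w)-\min P\le\epsilon$ with probability at least $2/3$.

The letters $C,C_0,C_1$ denote sufficiently large absolute constants. The notation $\tilde O$ hides polylogarithmic factors in $n,d,\kappa$ and $\epsilon_0/\epsilon$.

## 4. Hard Instances

We begin with a two-party problem. Let $r\ge16$ be a power of two, let $L$ be a multiple of $\log_2r$, and put $\Lambda=\mathbb F_r^{L/\log_2r}$, so that $|\Lambda|=2^L$. A *cell* is a pair $(t,j)\in[T]\times\mathbb F_r$, where $t$ is its *layer*. For each cell, Alice holds $x_{t,j}\in\Lambda$ and Bob holds $y_{t,j}\in\Lambda$. Define
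$$\sigma_t(j)=\langle x_{t,j},y_{t,j}\rangle\in\mathbb F_r,\qquad p_1=0,\qquad p_{t+1}=\sigma_t(p_t).$$
Let $\mu$ be the uniform distribution on $(x,y)$ conditioned on every $\sigma_t$ being a permutation.

**Proposition 1** *Consider a deterministic protocol with $S$ rounds, in each of which Alice and Bob simultaneously send $B$ bits. Let its output be a function of the transcript. Suppose that*
$$T\ge100,\qquad S\le T/100,\qquad r\ge16B/L+1,\qquad L\ge C_0Tr\log(Tr).$$
*Then under $\mu$ the output equals $p_{T+1}$ with probability at most $1/4$.*

To embed this problem in (1), we must represent $L$-bit strings by vectors whose cross terms are $O(1/T)$. A two-sided bound for all pairs would require dimension about $T^2L$ (Alon, 2003). We need only an upper bound for all pairs and a lower bound for typical pairs. For this, dimension $\tilde O(TL)$ is enough.

**Proposition 2** *For integers $k\ge12$ and $L\ge C_0$, there are maps $U,V:(\{0,1\}^k)^L\to\mathbb R^D$ and a number $\nu$ with*
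$$D\le C_0k2^kL,\qquad 0\le\nu\le C_0k2^{-k},\qquad \|U(c)\|^2,\ \|V(c)\|^2\le C_0k,$$
*that have the following properties.*

*(a) $\langle U(c),V(c)\rangle=1+\nu$ for every word $c$.*

*(b) $\langle U(c),V(c')\rangle\le\nu$ whenever $c$ and $c'$ agree in at most $L/2$ of their $L$ symbols.*

*(c) For independent uniform $c,c'$, each of $|\langle U(c),V(c')\rangle|$ and $|\langle U(c),U(c')\rangle|$ exceeds $\delta$ with probability at most $2\exp(-\delta^2L/(C_0k^2))$.*

We now describe the instances; the parameters are chosen in Section 8.5. Inside $\mathbb R^d$, take orthonormal *address vectors* $e_{t,j}$ for $t\le T+1$ and $j\in\mathbb F_r$. Orthogonally to them, take $2T$ mutually orthogonal copies of $\mathbb R^D$, indexed by $(t,\mathrm A)$ and $(t,\mathrm B)$. Fix a word $c(j,\xi)$ for each $(j,\xi)\in\mathbb F_r\times\Lambda$. Write $U_t^{\mathrm A}(j,\xi)$ for $U(c(j,\xi))$ placed in copy $(t,\mathrm A)$, and define $U_t^{\mathrm B},V_t^{\mathrm A},V_t^{\mathrm B}$ likewise.

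**Data.** For each cell, Alice and Bob form the columns
$$X^{\mathrm A}_{t,j}=e_{t,j}-U_t^{\mathrm A}(j,x_{t,j}),\qquad X^{\mathrm B}_{t,j}=e_{t,j}-U_t^{\mathrm B}(j,y_{t,j}).$$
Each party packs its columns into $\lceil Tr/q\rceil$ matrices of width $q$, padding with zeros. Each of $\lfloor m/2\rfloor$ machines stores all of Alice's matrices, and each remaining machine stores all of Bob's. Thus $n=m\lceil Tr/q\rceil$.

**Loss.** Let $\varphi$ be the smooth hinge, equal to $0$ for $s\le0$, to $s^2/2$ on $[0,1]$, and to $s-1/2$ for $s\ge1$. All examples use the 1-smooth loss $\phi(s)=\sum_{i\le q}\varphi(s_i-1/r)$.

**Regularizers.** A *route* is any sequence $\pi=(\xi_t,\xi'_t)_{t\le T}\in\Lambda^{2T}$. Its addresses are $j_1=0$ and $j_{t+1}=\langle\xi_t,\xi'_t\rangle$. Put
$$w_\pi=\sum_{t\le T+1}e_{t,j_t}+\sum_{t\le T}\big(V_t^{\mathrm A}(j_t,\xi_t)+V_t^{\mathrm B}(j_t,\xi'_t)\big).$$
Let $\mathcal K$ be the convex hull of $0$ and all the $w_\pi$. With $\epsilon_0=m/(3072T)$, define
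$$g(w)=\tfrac12\|w\|^2,\qquad h(w)=-\epsilon_0\langle e_{1,0},w\rangle+(n\sqrt{qR}+\epsilon_0)\operatorname{dist}(w,\mathcal K).$$
These functions do not depend on $(x,y)$. The *true route* is $(x_{t,p_t},y_{t,p_t})_{t\le T}$, and all other routes are *false*.

## 5. Mean-Field Primal-Dual Formulation

We turn to the upper bound. In (1), substitute $u=\sqrt{\lambda n}\,w$ and let $f(u)=\lambda ng(w)+h(w)$. Let $\psi(a)=\sum_i\phi_i^*(-a_i/\sqrt\gamma)$, where $*$ denotes the convex conjugate. Let $A=[X_1,\dots,X_n]/\sqrt{\gamma\lambda n}$, let $N$ be its number of columns, and let $A_{(\ell)}$ be the part held by machine $\ell$. Then $P=f(u)+\psi^*(-A^\top u)$, both $f$ and $\psi$ are 1-strongly convex, and
$$\|A\|^2\le\kappa,\qquad \|A_{(\ell)}\|_F^2\le q\kappa/m.\tag{2}$$
The primal-dual solution $z^*=(a^*,u^*)$ is characterized by
$$-A^\top u^*\in\partial\psi(a^*),\qquad Aa^*\in\partial f(u^*).\tag{3}$$

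The basic task is to locate $z^*$ to within $1/3$, given that $\|z^*\|\le1$. For this task we set $\psi$ and $f$ to $+\infty$ outside the unit balls, which preserves (3).

Fix an integer $T\ge1$. Let $\eta=16/T$ and
$$G(v)=\max_u\{\langle v,u\rangle-\eta f(u)-\tfrac12\|u\|^2\}.$$
The gradient $\nabla G$ is the proximal map of $\eta f$. It takes values in the unit ball, so $G$ is 1-Lipschitz.

Let $\zeta_1,\zeta_2,\dots$ be independent $N(0,I_d/d)$ vectors. We work in the Hilbert space of pairs $z=(a,u)$, where $a\in\mathbb R^N$ is deterministic and $u$ is an $\mathbb R^d$-valued function of the $\zeta_i$. The norm is given by $\|z\|^2=\|a\|^2+\mathbb E\|u\|^2$. The *shift* $\Theta$ fixes $a$ and replaces $u(\zeta_1,\zeta_2,\dots)$ by $u(\zeta_2,\zeta_3,\dots)$. Define the proximal step $\mathcal R(p,Y)=(a,u)$ by
$$a=\arg\min_{a'}\Big\{\eta\psi(a')+\tfrac12\|a'-p\|^2+\mathbb E\,G(Y+\eta Aa')\Big\},\qquad u=\nabla G(Y+\eta Aa).\tag{4}$$

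The ideal iteration starts at $z_0=0$. With $s_t=(t+1)^{-1/2}$, it sets
$$v_t=\tfrac t{t+1}\Theta z_t+s_t(0,\zeta_1),\qquad z_{t+1}=(a_{t+1},u_{t+1})=\mathcal R(v_t).\tag{5}$$
Write $\bar a_t=\frac t{t+1}a_t$. We predict $a_{t+1}$ by $c_t$, where $c_0=0$ and $c_t=a_t+\bar a_t-\bar a_{t-1}$.

**Proposition 3** *If $\|z^*\|\le1$, then*
$$\|z_T-z^*\|\le\frac14\qquad\text{and}\qquad\sum_{t<T}\frac{\|a_{t+1}-c_t\|}{s_t}=O(\log^{3/2}(2T)).$$

So the prediction error of the dual variable is, on average, about $T$ times smaller than the noise injected into the primal variable.

## 6. Proximal Steps from a Noisy Copy

Let $\tau=T^2$ and $\tilde A=A+\tau Z$, where $Z$ has independent $N(0,1/d)$ entries. This copy of the data is cheap to transmit because it is so noisy. The only other operation we need is the **aggregation** of a dual vector $a$. Each machine sends $A_{(\ell)}a_{(\ell)}$ and the coordinator obtains $Aa$, as in the global step of DADM.

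Put $Y_t=\frac t{t+1}\Theta u_t$. Step $t$ of (5) minimizes $F_t+H_t$, where
$$F_t(a)=\eta\psi(a)+\tfrac12\|a-\bar a_t\|^2,\qquad H_t(a)=\mathbb E\,G(Y_t+s_t\zeta_1+\eta Aa).$$
The coordinator knows $F_t$. It also knows the function $Y_t$ once $a_1,\dots,a_t$ have been aggregated. Let $\rho_t=s_t/(2\eta\tau)=s_t/(32T)$. After aggregating a center $c$, the coordinator can estimate $H_t(a)$, for all $a$ with $\|a-c\|\le2\rho_t$, by
$$\hat H_t(a;c)=\mathbb E_\zeta\,G\Big(Y_t+\sqrt{s_t^2-\eta^2\tau^2\|a-c\|^2}\;\zeta_1+\eta Ac+\eta\tilde A(a-c)\Big).\tag{6}$$
The noise in $\tilde A$ supplies exactly the variance that has been removed from $\zeta_1$.

We use the tolerances
$$\Gamma=1+\eta\sqrt\kappa,\qquad\rho=\rho_{T-1},\qquad\omega=\frac{\rho^2}{16T\Gamma},\qquad\varepsilon=\frac{\omega^2}{10}.$$
Let $[a]$ denote $a$ with each coordinate rounded toward zero to a multiple of $\varepsilon/(\Gamma\sqrt N)$.

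---

**Algorithm 1** Mean-field proximal method

**Upload:** transmit $\tilde A$ by rejection sampling (Section 8.4). Set $a_0=0$ and $u_0=0$.

**for** $t=0,\dots,T-1$, with $F_t,Y_t,c_t$ formed from the algorithm's own iterates:

1. **Predict:** let $c$ be the projection of $c_t$ onto $\{F_t\le\min F_t+2\Gamma\}$.
2. **Ball step:** aggregate $[c]$. Replace $c$ by a point that minimizes $F_t(a)+\hat H_t([a];[c])$ over $\|a-c\|\le\rho_t$, up to an additive $\varepsilon$. Repeat until $c$ moves by at most $\rho_t/2$.
3. **Update:** set $a_{t+1}=[c]$, aggregate it, and set $u_{t+1}=\nabla G(Y_t+s_t\zeta_1+\eta Aa_{t+1})$.

**return** $(a_T,\mathbb Eu_T)$.

---

**Proposition 4** *Assume (2), $\|z^*\|\le1$, $0<\delta<1$ and $d\ge(2NT\kappa/\delta)^{C_0}$. With probability at least $1-\delta$, Algorithm 1 returns a point within $1/3$ of $z^*$ after $O(T\log^{5/2}(2T\kappa))$ aggregations. The upload costs each machine $O(dq\kappa/(mT^4)+\log(2m/\delta))$ bits.*

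## 7. Round Complexity

Define
$$T_*=\min\Big\{\sqrt\kappa,\ \Big(\frac{q\kappa}{mb}\Big)^{1/5}\Big\}.$$

**Theorem 5** *Let $m\ge2$, $T_*\ge C$ and $d\ge(2mb\kappa)^C$. There is a problem (1) with condition number $\kappa$, smooth hinge losses, $g=\frac12\|\cdot\|^2$ and a fixed finite convex $h$, for which every protocol with accuracy $\epsilon_0/4$ uses $\Omega(T_*/\log T_*)$ rounds.*

**Theorem 6** *Let $\epsilon\le\epsilon_0/4$ and $d\ge(2mq\kappa\log(\epsilon_0/\epsilon))^C$. For every $n$ and all $\phi_i,g,h$ as in (1), there is a protocol with accuracy $\epsilon$ that uses*
$$\tilde O\Big(1+\Big(\frac{q\kappa}{mb}\Big)^{1/5}\Big)$$
*rounds. The coordinator's replies have $\tilde O(d)$ bits.*

**Remark 7** If $q\le mb\kappa^{3/2}$, the two theorems match up to logarithms. For larger $q$, Theorem 5 matches the $\tilde O(\sqrt\kappa)$ rounds of Acc-DADM (Zheng et al., 2016, Theorem 11). For $q=1$ and $b=\tilde O(1)$, the optimal number of rounds in high dimension is therefore $\tilde\Theta(1+(\kappa/m)^{1/5})$.

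**Remark 8** The lower bound is caused by $h$. If $g=\frac12\|\cdot\|^2$ and $h=0$, the dual objective of the basic task has the form $\psi(a)+\frac12\|Aa+v\|^2$. It depends on $A$ only through $A^\top A$ and $A^\top v$. A shared random projection to $\mathrm{poly}(N\kappa/\delta)$ dimensions estimates $A^\top A$ to within $1/(10\kappa)$, which suffices for that task. Using this in place of Algorithm 1 in Section 8.6 gives $\tilde O(1)$ rounds.

**Remark 9** For $L_\phi$-Lipschitz losses and normalized accuracy $\epsilon$, smoothing as in Zheng et al. (2016, Section 8.2) gives Theorem 6 with $\kappa=L_\phi^2R/(\lambda\epsilon)$. We do not claim a matching lower bound in that case. Theorem 6 also counts communication only, and we have not optimized the exponent $C$.

## 8. Proofs

We prove the four propositions first and then the two theorems.

### 8.1 Proof of Proposition 1

Here $\Pr$ refers to uniform $(x,y)$. Call a quantity *negligible* if it is at most $2^{-L/8+O(Tr\log(Tr))}$. For large $C_0$, the negligible quantities below are less than $10^{-3}$.

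The entries of the table $\sigma$ are independent, and each takes every value with probability at least $1/(2r)$. The conditioning event in $\mu$ therefore has probability at least $(2r)^{-Tr}$. So negligible errors remain negligible under $\mu$.

**Opened cells.** Let $\mathcal X_s\times\mathcal Y_s$ be the rectangle of inputs that share the first $s$ rounds of the transcript of $(x,y)$. For a set $J$ of cells, put $\mathcal X_s[J]=\{x'\in\mathcal X_s:x'_J=x_J\}$. A nonempty set $K$ disjoint from $J$ is *heavy for Alice at $(s,J)$* if
$$|\mathcal X_s[J\cup K]|>2^{-3L|K|/4}\,|\mathcal X_s[J]|.$$
Define $\mathcal Y_s[J]$ and heaviness for Bob in the same way.

Let $J_0=\emptyset$; nothing is heavy at $(0,\emptyset)$. Obtain $J_s$ from $J_{s-1}$ by adding sets that are heavy at time $s$, one by one, until none remains. Always take Alice's first heavy set in a fixed order, or Bob's first if Alice has none.

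Let the *record* $W_s$ list all additions up to time $s$, with their times and owners. Let $W_{S+1}$ consist of $W_S$ and the output. There are $2^{O(Tr\log(Tr))}$ possible records.

**Few cells are opened.** Suppose that every part of a partition is split into at most $M$ pieces. A uniform point then lies in a piece of relative size below $2^{-L/8}/M$ with probability at most $2^{-L/8}$.

Apply this to the partition into rectangles $\mathcal X_s[J]\times\mathcal Y_s[J]$, split by the next two messages, by $x_K$, or by $y_K$. By a union bound over $(s,J,K)$, the probability that any of these small pieces occurs is negligible. Suppose that none occurs, and consider
$$\Phi(s,J)=2L(Tr-|J|)-\log_2\big(|\mathcal X_s[J]|\,|\mathcal Y_s[J]|\big)\ge0 .$$
It starts at zero, and a round increases it by at most $2B+L/8$. Adding a heavy set $K$ changes it by at most
$$-2L|K|+\tfrac34L|K|+L|K|+L/8\le-L|K|/8 .$$
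Hence, except with negligible probability,
$$|J_S|\le S(16B/L+1)\le Tr/100.\tag{7}$$

**Unopened cells look uniform.** Fix $0\le s\le S$ and a value $W$ of $W_{s+1}$. This value determines $J=J_s$. We claim that for every table $\sigma'$,
$$\Big|\Pr[W_{s+1}=W,\ \sigma=\sigma']-r^{-(Tr-|J|)}\Pr[W_{s+1}=W,\ \sigma_J=\sigma'_J]\Big|\le2^{-L/4}.\tag{8}$$

Condition on the first $s$ rounds and on $x_J,y_J$. Then $x$ and $y$ are independent and $\sigma_J$ is fixed. Alice's next message depends only on $x$, so her heavy sets up to time $s+1$ depend only on $x$. The same holds for Bob. The event $W_{s+1}=W$ is therefore a rectangle $\mathcal X'\times\mathcal Y'$.

No $x\in\mathcal X'$ has a heavy set at $(s,J)$. So for nonempty $K$ disjoint from $J$, the vector of conditional probabilities $\Pr[x\in\mathcal X',x_K=\cdot\,]$ has entries at most $2^{-3L|K|/4}$ and sum at most one. Its Euclidean norm is at most $2^{-3L|K|/8}$, and likewise for Bob.

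Now take an additive character of $\sigma$ with support $K$. As a matrix indexed by $(x_K,y_K)$, it is a Hadamard matrix and has norm $2^{L|K|/2}$. Its conditional expectation against the indicator of $\mathcal X'\times\mathcal Y'$ is thus at most $2^{-L|K|/4}$ in absolute value. Fourier inversion, followed by averaging over the conditioning, gives (8).

By (8), the law of $(W_{s+1},\sigma)$ under $\mu$ is within negligible $\ell_1$ distance of a measure $\mu_s$ with the following property. Given $W_{s+1}$ and $\sigma_{J_s}$, the maps $\sigma_t$ are independent uniform permutations consistent with $\sigma_{J_s}$.

**The path advances slowly.** At time $s$, call a layer *crowded* if more than half of its cells lie in $J_s$. Call layer $t$ *passed* if it is crowded or its path cell $(t,p_t)$ lies in $J_s$. Let $t_s$ be the first layer not passed, with $t_s=T+1$ if there is none.

The event $t_s=t$ depends only on $J_s$ and $\sigma_1,\dots,\sigma_{t-1}$. Under $\mu_s$, condition on $W_{s+1}$, on $\sigma_{J_s}$, on $t_s=t\le T$, and on all permutations except $\sigma_t$. Then $p_{t+1}$ is uniform on at least $r/2$ values. So is every later pointer, being an injective function of $p_{t+1}$.

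This has two consequences under $\mu$, each up to a negligible error. First, the probability that $t_S\le T$ and the output is correct is at most $2/r\le1/8$. Second, for $s<S$ let $Q_s$ count the path cells of $J_{s+1}\setminus J_s$ in layers after $t_s$. Then $\mathbb EQ_s\le\frac2r\mathbb E|J_{s+1}\setminus J_s|$, and (7) gives $\mathbb E\sum_sQ_s\le T/50$.

Finally, suppose that $t_S=T+1$ and (7) holds. At most $T/50$ layers are crowded at time $S$. In every other layer $t$, the path cell was opened at some time $s+1$ with $t\ge t_s$. Equality holds for at most $S$ layers, so $\sum_sQ_s\ge0.97T$. By Markov's inequality this has probability at most $0.03$. The total success probability is below $1/4$. ■

### 8.2 Proof of Proposition 2

We use the existence of expanders (Hoory et al., 2006). For an absolute constant $\Delta$ and every large $L$, there is a loopless $\Delta$-regular multigraph on $[L]$ in which every set $I$ with $|I|\le L/2$ has at least $|I|$ outgoing edges.

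For $\beta\in\{0,1\}^j$, let $\chi(\beta)\in\mathbb R^{2^j}$ be the indicator vector of $\beta$ minus the constant vector $2^{-j}$. Then $\langle\chi(\beta),\chi(\beta')\rangle=\mathbf 1[\beta=\beta']-2^{-j}$. Let $\bar\beta$ be $\beta$ with its last bit flipped.

For each of the $\Delta L$ directed edges $e=(i,j)$ and each $s\in[k]$, let $c_{e,s}$ consist of bits $s,\dots,s+k$ of the concatenation $c_ic_j$. Define
$$U(c)=L^{-1/2}\big((\chi(c_i))_i,\ (\chi(c_{e,s}))_{e,s}\big),\qquad V(c)=L^{-1/2}\big((\chi(c_i))_i,\ (-\chi(\overline{c_{e,s}}))_{e,s}\big).$$
The dimension is $L2^k(1+2\Delta k)$ and the squared norms are at most $1+\Delta k$. With $\nu=(\Delta k/2-1)2^{-k}$,
$$\langle U(c),V(c')\rangle=\nu+\frac1L\Big(\#\{i:c_i=c'_i\}-\#\{(e,s):c_{e,s}=\overline{c'_{e,s}}\}\Big).$$
This gives (a).

For (b), let $I$ be the agreement set and let $e=(i,j)$ leave $I$. The strings $c_ic_j$ and $c'_ic'_j$ first differ at some position $k+s$ with $s\in[k]$, and then $c_{e,s}=\overline{c'_{e,s}}$. So the second count is at least $|I|$.

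For (c), fix $c'$. Both inner products have mean zero over $c$. Changing one symbol of $c$ changes them by at most $(1+2\Delta k)/L$, so McDiarmid's inequality applies. ■

### 8.3 Proof of Proposition 3

The optimality conditions for (4) are
$$p-a\in\eta\big(\partial\psi(a)+A^\top\mathbb Eu\big),\qquad Y-u\in\eta\big(\partial f(u)-Aa\big).$$
Subtract these conditions for two inputs and take the inner product with the difference of the outputs. The terms containing $A$ cancel, leaving
$$\langle v-v',\mathcal Rv-\mathcal Rv'\rangle\ge(1+\eta)\|\mathcal Rv-\mathcal Rv'\|^2.\tag{9}$$
By (3), $\mathcal Rz^*=z^*$. The shift $\Theta$ is a linear isometry that fixes $z^*$, and the unit vector $(0,\zeta_1)$ is orthogonal to its range.

Let $E_t=\|z_t-z^*\|^2$. Convexity and orthogonality give
$$\|v_t-z^*\|^2\le\tfrac t{t+1}E_t+\tfrac1{t+1}+s_t^2 .$$
By (9), $(t+1)E_{t+1}\le(1+\eta)^{-2}(tE_t+2)$. Hence $TE_T\le2\sum_{j\ge1}(1+\eta)^{-2j}\le1/\eta$, that is, $E_T\le1/16$.

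For the second claim, let $t\ge1$. Then
$$v_t-v_{t-1}=\Theta\Big(\tfrac t{t+1}(z_t-z_{t-1})+\tfrac1{t(t+1)}z_{t-1}\Big)+(s_t-s_{t-1})(0,\zeta_1),$$
and the two summands are orthogonal. Inequality (9) also implies
$$\|z_{t+1}-z_t\|^2+\|(z_{t+1}-z_t)-(v_t-v_{t-1})\|^2\le\|v_t-v_{t-1}\|^2 .$$
The $\mathbb R^N$ component of the second vector on the left is $a_{t+1}-c_t$.

Put $\beta_t=(t+1)\|z_{t+1}-z_t\|$ and $\delta_t=\|a_{t+1}-c_t\|$. We have $\|z_{t-1}\|\le\sqrt2$ and $(t+1)^2(s_t-s_{t-1})^2\le1/t$. Therefore
$$\beta_t^2+(t+1)^2\delta_t^2\le(\beta_{t-1}+\sqrt2/t)^2+1/t .$$
Let $\Sigma_t^2=\beta_t^2+\sum_{j=1}^t(j+1)^2\delta_j^2$. Then $\Sigma_0\le2$ and $\Sigma_t^2\le(\Sigma_{t-1}+\sqrt2/t)^2+1/t$. For $M\ge2$ we have $(M+\sqrt2/t)^2+1/t\le(M+2/t)^2$, so induction gives $\Sigma_t\le2+2\sum_{j\le t}1/j$. Since $\delta_0\le1$, the Cauchy–Schwarz inequality yields
$$\sum_{t<T}\sqrt{t+1}\,\delta_t\le1+\Sigma_{T-1}\Big(\sum_{t<T}\frac1{t+1}\Big)^{1/2}=O(\log^{3/2}(2T)).\qquad■$$

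### 8.4 Proof of Proposition 4

**The upload.** Fix a machine $\ell$ and let $\delta'=\delta/(4m)$. Let $\mathcal P$ be the law of $\tilde A_{(\ell)}$ and $\mathcal Q$ the law of $\tau Z_{(\ell)}$. Put $M=\exp(dq\kappa/(m\tau^2))/\delta'$. A Gaussian computation and (2) give
$$\mathbb E_{\mathcal P}[d\mathcal P/d\mathcal Q]=\exp(d\|A_{(\ell)}\|_F^2/\tau^2)\le\delta'M .$$
So the likelihood ratio exceeds $M$ with $\mathcal P$-probability at most $\delta'$.

The machine scans a shared sequence of independent samples from $\mathcal Q$ and accepts each with probability $\min\{1,M^{-1}d\mathcal P/d\mathcal Q\}$. It sends the index of the first accepted sample. That sample is within $\delta'$ of $\mathcal P$ in total variation, and the index is at most $2M/\delta'$ except with probability $\delta'$. This proves the bound on bits. At a cost of $\delta/2$ in probability, we may assume that $\tilde A$ has exactly the stated law.

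**The estimates are uniformly accurate.** Fix $t$ and grid points $a_1,\dots,a_t,c,a$ in the unit ball, with $\|a-c\|\le2\rho_t$. The function $Y_t$ built from these points does not depend on $Z$. The vector $\eta\tau Z(a-c)$ is Gaussian with covariance $\eta^2\tau^2\|a-c\|^2I_d/d$. Hence (6) has mean $H_t(a)$ over $Z$.

Since $G$ is 1-Lipschitz and $\eta\tau\|a-c\|\le1$, the estimate is a $d^{-1/2}$-Lipschitz function of a standard Gaussian vector. It therefore deviates from $H_t(a)$ by more than $\varepsilon$ with probability at most $2e^{-d\varepsilon^2/2}$.

There are at most $T(3\Gamma\sqrt N/\varepsilon)^{N(T+1)}$ choices of $t$ and the grid points. By the assumption on $d$, all the estimates are $\varepsilon$-accurate except with probability $\delta/2$. In particular this covers the adaptive choices of the algorithm. We assume this event from now on.

**One proximal step.** Let $a^\circ$ minimize the 1-strongly convex function $\Psi=F_t+H_t$, formed from the algorithm's iterates. Since $H_t$ is $\Gamma$-Lipschitz, rounding changes it by at most $\varepsilon$. A ball step therefore minimizes $\Psi$ over its ball to within $5\varepsilon=\omega^2/2$. Its result lies within $\omega$ of the exact ball minimizer $c^\sharp$.

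If the stopping test succeeds, then $c^\sharp$ is interior to the ball, so $c^\sharp=a^\circ$. The point $a_{t+1}$ is then within $2\omega$ of $a^\circ$.

We next count the ball steps. The function $H_t$ varies by at most $2\Gamma$ on the unit ball, so $a^\circ$ belongs to the set used in the prediction step. Thus the first center is at distance $\Delta_t\le\min\{2,\|c_t-a^\circ\|\}$ from $a^\circ$, and its gap $\Psi(c)-\Psi(a^\circ)$ is at most $4\Gamma$.

Suppose that $\|c-a^\circ\|>\rho_t$. Then $c^\sharp$ lies on the boundary of the ball, and $\theta(c-c^\sharp)\in\partial\Psi(c^\sharp)$ for some $\theta>0$. It follows that $\langle c-c^\sharp,a^\circ-c^\sharp\rangle\le0$, and so
$$\|c^\sharp-a^\circ\|^2\le\|c-a^\circ\|^2-\rho_t^2 .$$
The distance falls by at least $\rho_t^2/4\ge\omega$. Hence the inexact centers also stay within $\Delta_t$ of $a^\circ$.

By convexity along the segment from $c$ to $a^\circ$, a gap $E$ becomes at most $(1-\rho_t/\Delta_t)E+\omega^2/2$. Because $E\ge\rho_t^2/2$, this is at most $(1-\rho_t/(2\Delta_t))E$. Once $\|c-a^\circ\|\le\rho_t$, the loop stops within two more steps. Step $t$ therefore uses
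$$O\big(1+(\Delta_t/\rho_t)\log(\Gamma/\rho)\big)\tag{10}$$
aggregations.

**Comparison with the ideal iteration.** Each step computes $\mathcal R$ to within $2\Gamma\omega$ in the Hilbert space. The map $z_t\mapsto z_{t+1}$ in (5) is nonexpansive by (9). So the algorithm's iterates stay within $2T\Gamma\omega=\rho^2/8$ of the ideal ones. By Proposition 3 and Jensen's inequality, the output is within $1/4+\rho^2/8\le1/3$ of $z^*$.

For the same reason, $\Delta_t$ exceeds the ideal prediction error by at most $\rho^2/2$. Since $\rho_t=s_t/(32T)$, Proposition 3 gives $\sum_t\Delta_t/\rho_t=O(T\log^{3/2}(2T))$. Summing (10) completes the proof. ■

### 8.5 Proof of Theorem 5

**Parameters.** Let $T=\lfloor c_1T_*/\log T_*\rfloor$ for a small absolute constant $c_1>0$. Then $T\ge100$ if $C$ is large. Let $k\ge12$ be the least integer with $C_0k2^{-k}\le1/(64T)$. Thus $k=O(\log T)$ and $2^k=O(Tk)$, so Proposition 2 gives $2TD\le C_1T^2k^2L$.

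Let $r$ be the least power of two with $r\ge65C_1mbT^2k^2$. Let $L$ be the largest multiple of $\log_2r$ with $C_1T^2k^2L\le d/2$. The assumption on $d$ ensures that
$$(T+1)r\le d/2,\qquad d\le4C_1T^2k^2L,\qquad L\ge C_1(Tr)^4 .$$
So the construction of Section 4 fits in $\mathbb R^d$, and Proposition 1 applies with $B=mbd$. Also $\nu\le1/(64T)$ and $1/r\le1/(64T)$.

Set $\gamma=1$, $R=2+C_0k$ and $\lambda=R/\kappa$. Every route has $\|w_\pi\|^2=O(Tk)$. Hence, for small $c_1$,
$$\frac{\lambda n\|w_\pi\|^2}{\epsilon_0}=O\Big(\frac{T^2k^2\lceil Tr/q\rceil}\kappa\Big)=O\Big(\frac{T^2k^2}\kappa+\frac{mbT^5k^4}{q\kappa}\Big)\le\frac12.\tag{11}$$

**The words.** Choose the words $c(j,\xi)$ independently and uniformly. There are at most $2^{4L}$ pairs of them. Each pair agrees in more than $L/2$ symbols with probability at most $2^L2^{-kL/2}\le2^{-5L}$.

Call $x$ *regular* if, for all $t$ and $j\ne j'$, both inner products in Proposition 2(c) have absolute value at most $1/r$ for the words $c(j,x_{t,j})$ and $c(j',x_{t,j'})$. Define regularity of $y$ in the same way. For fixed $(x,y)$, one of them fails to be regular with probability at most $8Tr^2\exp(-L/(C_0k^2r^2))\le0.01$.

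By Markov's inequality we can now fix words with two properties. Any two of them agree in at most $L/2$ symbols, and $x,y$ are both regular with $\mu$-probability at least $0.9$.

For a regular input, the Gram matrix of a party's columns has diagonal entries at most $1+C_0k$ and absolute off-diagonal row sums at most $1$. So $\|X_i\|^2\le R$. Moreover $P(0)=0$, $\inf\phi=0$ and $\lambda ng+h\ge-\epsilon_0$, so $\epsilon_0$ bounds the initial gap.

**An accurate solution reveals the last pointer.** Let $x$ and $y$ be regular, and let $\pi^*$ be the true route. A column on the path has inner product $-\nu$ with $w_{\pi^*}$. Every other column has inner product at most $1/r$ with it. All losses therefore vanish at $w_{\pi^*}$, and (11) gives $\min P\le-\frac34\epsilon_0$.

Suppose that $P(w)\le\min P+\epsilon_0/4$, so that $P(w)\le-\epsilon_0/2$. The losses and the linear part of $h$ are together $(n\sqrt{qR}+\epsilon_0)$-Lipschitz, and $0\in\mathcal K$. Hence projection onto $\mathcal K$ does not increase $P$. After projecting, we can write $w=\sum_\pi\theta_\pi w_\pi$ with $\theta_\pi\ge0$ and $\sum_\pi\theta_\pi\le1$. Since $P(w)\ge-\epsilon_0\sum_\pi\theta_\pi$, the total weight is at least $1/2$.

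For every route and every layer, Proposition 2(a,b) gives
$$\langle X^{\mathrm A}_{t,p_t},w_\pi\rangle\ge\mathbf 1[j_t=p_t,\ \xi_t\ne x_{t,p_t}]-\nu,$$
and the analogous inequality for Bob. In the first layer where a false route differs from $\pi^*$, its address is still $p_t$. So at least one of these indicators equals $1$.

Suppose that the false routes had total weight at least $1/8$. Then the $2T$ numbers $\langle X^{\mathrm A}_{t,p_t},w\rangle-1/r$ and $\langle X^{\mathrm B}_{t,p_t},w\rangle-1/r$ would sum to at least $1/8-2T(\nu+1/r)\ge1/16$. Each column occurs at least $m/3$ times in the data. By convexity, the total loss would be at least
$$\frac m3\cdot2T\,\varphi\Big(\frac1{32T}\Big)=\frac m{3072T}=\epsilon_0 .$$
This would give $P(w)\ge0$, a contradiction. So the false routes have weight below $1/8$ and the true route has weight above $3/8$. Consequently $p_{T+1}=\arg\max_j\langle e_{T+1,j},w\rangle$.

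**The reduction.** Alice and Bob simulate their own machines, using zero data if their input is not regular. Both can simulate the coordinator, which has no input. Each sends at most $mbd$ bits per round.

A protocol with accuracy $\epsilon_0/4$ thus finds $p_{T+1}$ with probability at least $0.9\cdot\frac23>\frac14$ under $\mu$. Fix its randomness so that this still holds. By Proposition 1, it uses more than $T/100$ rounds. ■

### 8.6 Proof of Theorem 6

Let $T=\lceil(q\kappa/(mb))^{1/5}\rceil$ and $1/\delta=C_1\log^2(\kappa\epsilon_0/\epsilon)$. Write $P=f+\mathcal L$, where $\mathcal L=\sum_i\mathcal L_i$ and $\mathcal L_i(u)=\phi_i(X_i^\top u/\sqrt{\lambda n})$ is $(\kappa/n)$-smooth.

The protocol maintains a point $u^0$ with $\|u^0-u^*\|\le\Delta$. It starts from $u^0=0$ and $\Delta=\sqrt{2\epsilon_0}$, and each stage halves $\Delta$.

**Removing the dependence on $n$.** Using shared randomness, each machine samples $\lceil64\kappa^2/\delta\rceil$ of its examples with replacement. Let $n'$ be the total sample size, and let $\hat{\mathcal L}$ be $n/n'$ times the sum of the sampled $\mathcal L_i$. The machines send the gradients needed to form
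$$\hat P(u)=f(u)+\langle\nabla\mathcal L(u^0)-\nabla\hat{\mathcal L}(u^0),u\rangle+\hat{\mathcal L}(u).$$

At $u^*$, this function has the subgradient $\nabla(\hat{\mathcal L}-\mathcal L)(u^*)-\nabla(\hat{\mathcal L}-\mathcal L)(u^0)$. That is a sum of independent centered vectors, with second moment at most $\kappa^2\Delta^2/n'$. By strong convexity and Markov's inequality, the minimizer $\hat u$ of $\hat P$ is within $\Delta/8$ of $u^*$ except with probability $\delta$.

**Solving the sampled problem.** Absorb the linear term into $f$. Then $\hat P$ has the form of Section 5 with $N=n'q$, and it satisfies (2). For the rest of the stage, $A,\psi,f$ refer to this problem. With $a^0=\nabla\psi^*(-A^\top u^0)$, the pair $(a^0,u^0)$ is within $4\sqrt\kappa\,\Delta$ of its primal-dual solution.

Given any pair $(a',u')$ within $\varrho$ of that solution, replace $\psi$ and $f$ by
$$a\mapsto\varrho^{-2}\big[\psi(a'+\varrho a)+\varrho\langle A^\top u',a\rangle\big],\qquad u\mapsto\varrho^{-2}\big[f(u'+\varrho u)-\varrho\langle Aa',u\rangle\big].$$
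This keeps $A$ and the strong convexity constants, and moves the solution into the unit ball. The coordinator needs only $Aa'$ and $A^\top u'$, which cost $\tilde O(1)$ rounds because $N\le d$.

Proposition 4 now reduces $\varrho$ by a factor of three. After $O(\log(2\kappa))$ calls, the coordinator knows $\hat u$ to within $\Delta/8$, and hence $u^*$ to within $\Delta/4$.

**Precision.** The system (3) is 1-strongly monotone. Its solution therefore moves by at most $\|A-A'\|\,\|z^*\|$ when $A$ is replaced by $A'$, and by at most $\|v\|$ when a linear term $v$ is added.

The bound on the initial gap implies that all solutions and gradients above have norm at most $\mathrm{poly}(n\kappa)\sqrt{\epsilon_0}$. So it suffices to round the sampled matrix, the linear term and the centers to $\tilde O(1)$ bits per entry. Aggregations of grid vectors are then exact and take $\tilde O(1)$ rounds. The rounding changes (2) by at most a constant factor, and the stage ends within $\Delta/2$ of $u^*$.

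**The output.** Return to the original $f$. After the last stage, the coordinator collects a vector $v$ within $\Delta$ of $-\nabla\mathcal L(u^0)$ and outputs $u=\nabla f^*(v)$. Then $\|u-u^*\|\le\|v+\nabla\mathcal L(u^*)\|\le2\kappa\Delta$. Since $v\in\partial f(u)$ and $\mathcal L$ is $\kappa$-smooth,
$$P(u)-P(u^*)\le\langle v+\nabla\mathcal L(u^*),u-u^*\rangle+\tfrac\kappa2\|u-u^*\|^2\le6\kappa^3\Delta^2 .$$

Thus $O(\log(\kappa\epsilon_0/\epsilon))$ stages suffice, and the total failure probability is at most $1/3$. The dimension condition of Proposition 4 holds because $N$, $T$ and $1/\delta$ are polynomial in $mq\kappa\log(\epsilon_0/\epsilon)$. Each call takes
$$\tilde O\Big(T+\frac{q\kappa}{mbT^4}\Big)=\tilde O(T)$$
rounds, and we stop any call that exceeds this budget. ■

## 9. Conclusions

In high dimension, the round complexity of the problem class treated by DADM is $1+\min\{\sqrt\kappa,(q\kappa/m)^{1/5}\}$ up to logarithmic factors. Acc-DADM attains it for wide examples. For scalar prediction, the exponent $1/2$ can be lowered to $1/5$ and no further. The second regularizer is free for DADM, but it raises the optimal cost from polylogarithmic to polynomial. The complexity in moderate dimension, the exact exponent for Lipschitz losses, and a practical implementation of the coordinator's step are not settled here.

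## References

- N. Alon. Problems and results in extremal combinatorics I. *Discrete Math.*, 2003.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900, 2015.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- Y. Carmon et al. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
- Y. Carmon et al. ReSQueing parallel and private stochastic convex optimization. arXiv:2301.00457, 2023.
- A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir and T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056, 2019.
- Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498, 2019.
- M. Ghadiri et al. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
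- M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
- K. Gruntkowska, H. Li, A. Rane and P. Richtárik. The ball-proximal (="broximal") point method. Preprint, 2025.
- B. Halpern. Fixed points of nonexpanding maps. *Bull. AMS*, 1967.
- P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
- H. Hendrikx, L. Xiao, S. Bubeck, F. Bach and L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. arXiv:2002.10726, 2020.
- S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.
- P. Kacham and D. Woodruff. Sketching algorithms and lower bounds for ridge regression. arXiv:2204.06653, 2022.
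- I. Karmarkar, L. O'Carroll and A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.
- J. Lee, Q. Lin, T. Ma and T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, 2015.
- Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.
- C. Ma et al. Distributed optimization with arbitrary local solvers. *Optim. Methods Softw.*, 2017.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- M. Pereyra. Proximal Markov chain Monte Carlo algorithms. *Stat. Comput.*, 2016.
- S. Vempala, R. Wang and D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
- T. Yang. Trading computation for communication: distributed stochastic dual coordinate ascent. *NIPS*, 2013.
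- L. Zhang, M. Mahdavi, R. Jin, T. Yang and S. Zhu. Recovering the optimal solution by dual random projection. *COLT*, 2013.
- S. Zheng, J. Wang, F. Xia, W. Xu and T. Zhang. A general distributed dual coordinate optimization framework for regularized loss minimization. arXiv preprint, 2016.
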